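# Slow Local Convergence of the Augmented Lagrangian Filter Method at Regular Minimizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We prove lower bounds on the local convergence of the augmented Lagrangian filter line-search method of Chiang, Huang, and Zavala. We consider exact Hessians and backtracking that continues while the switching condition holds. Near every regular minimizer, and for every fixed penalty parameter, there are open sets of starting points from which every full Newton step is rejected and convergence is linear, with factors arbitrarily close to one. Moreover, the number of Newton iterations needed to reach a small fixed KKT tolerance is unbounded on each neighborhood of the minimizer. If the Hessian of the Lagrangian is positive definite, a small constant dual regularization gives sublinear convergence from an open set at a critical penalty value. Finally, we give a cubic problem on which no bounded sequence of penalty parameters yields superlinear convergence from an open set of starting points.**

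***Index Terms*—Augmented Lagrangian, filter, local convergence, lower bounds, real time.**

## I. Motivation

Real-time optimization relies on warm starts. Consecutive problems differ little, so the solver starts close to a solution and is expected to finish in a few Newton steps. Whether a deadline can be met is therefore a question about local behavior.

Chiang, Huang, and Zavala [1] designed a filter line-search method for embedded platforms. Their filter records the augmented Lagrangian (AL) where the standard filter [2], [3] records the objective. This accommodates dual regularization, so steps can be computed by a Cholesky factorization of a Schur complement. They prove a global convergence theorem and leave two questions open: how the method converges locally, and what can be gained by adapting the penalty parameter.

Earlier work suggests favorable answers. The known local obstacle for filters is the Maratos effect [4], which comes from constraint curvature. Wächter and Biegler [5] remove it with second-order corrections, and Shen, Leyffer, and Fletcher [6] with a nonmonotone filter. The closest result is that of Ulbrich [7], who obtains superlinear convergence without corrections by placing the Lagrangian in a trust-region filter. On the negative side, work on AL merit functions [8], [9] shows that a primal–dual step may need a large penalty to be a descent direction when the multiplier step is large relative to the constraint violation. We build on that observation, although the directions in our slow runs *are* descent directions. Lower bounds for Newton-type methods, such as [10], typically use specially constructed functions. We know of no earlier local rate analysis of [1].

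In this work, we give lower bounds that hold at *every* regular minimizer, including those of strictly convex quadratic programs (QPs). For the method as specified in Section II, we prove the following.

1. With zero or sufficiently small summable dual regularization, linear rates arbitrarily close to one occur on open sets of warm starts (Theorem III.1).
2. If the Schur system is used only up to some maximum weight, no neighborhood of the minimizer admits an iteration bound for small KKT tolerances. Even reducing the primal step norm below $\epsilon$ can take $\Omega(\epsilon^{-1/2})$ iterations (Theorem III.2). For Newton steps, a local iteration bound exists exactly when the switching exponent is at most $1/2$ (Proposition III.1), whereas [1] requires it to exceed $1$.
3. If the Hessian of the Lagrangian is positive definite, one value of the penalty makes persistent dual regularization converge sublinearly from an open set (Theorem III.3).

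We also give an example on which reaching error $\epsilon$ in $k$ iterations along Newton directions, without restoration, requires $k\sqrt{1+\Delta}=\Omega(\log(1/\epsilon))$. Here $\Delta$ is the largest penalty used, and the penalty rule is arbitrary (Theorem IV.1).

Section II states the algorithm, Section III proves the general bounds, and Section IV treats the example. Section V concludes.

## II. Algorithmic Setting

### A. Basic Notation

We consider

$$\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0, \tag{1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are $C^3$ and $1\le m<n$. For $z=(x,y)$ and a penalty $\delta\ge0$, let

$$L=f+y^Tc,\qquad h=\tfrac12\|c\|^2,\qquad AL=L+\delta h.$$

We write $A$ for the constraint Jacobian, $W=\nabla_{xx}L$, $F=(\nabla_xL,c)$, and $K=F'$. The step $D=(d,p)$ solves

$$\begin{bmatrix}W&A^T\\A&-\rho^{-1}I\end{bmatrix}\begin{pmatrix}d\\p\end{pmatrix}=-\begin{pmatrix}\nabla_xL\\c\end{pmatrix}. \tag{2}$$

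Our $\delta$ and $\rho_k$ are the $\delta^c$ and $\delta_k^c$ of [1]. A finite $\rho$ permits the use of the Schur matrix $W+\rho A^TA$, and $\rho=\infty$ gives the *Newton step*.

Given $\kappa>0$ and $\beta\in(0,1)$, a step must pass three tests. The matrix in (2) must be nonsingular (NST), and

$$d^TWd\ge\kappa\|d\|^2\quad\text{(CT)},\qquad \|p\|/\rho\le\beta\|c\|\quad\text{(DPT)}.$$

Primal regularization is added only if NST or CT fails. This does not occur in the slow runs that we construct.

We call $z^*$ a *regular minimizer* if $F(z^*)=0$, $A_*$ has full row rank, and $q^TW_*q>\kappa\|q\|^2$ for all nonzero $q\in\ker A_*$. This is second-order sufficiency, with the tolerance $\kappa$ below the reduced curvature. The matrix $K_*$ is then nonsingular. We fix such a point and write $e=z-z^*=(e_x,e_y)$. The notation $X\asymp Y$ means that $X/Y$ lies between two positive constants.

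The method predicts the change in $AL$ by the model [1, (13b)]

$$m^{AL}(\alpha)=b\alpha+a\alpha^2,\qquad b=d^T\nabla_xAL+p^Tc,\qquad a=p^TAd. \tag{3}$$

### B. Filter Line-Search Algorithm

Fix $\eta\in(0,\frac12)$, $s_h>1$, $\kappa_h,h^{\max}>0$, and $\tau,\gamma_h,\gamma_{AL}\in(0,1)$. As in the analysis of [1], the second switching exponent is $s_{AL}=1$. The initial filter is $\mathcal F_0=\{(h,AL):h\ge h^{\max}\}$. Iteration $k$ tries $z=z_k+\alpha D_k$ for $\alpha=1,\tau,\tau^2,\dots$ and uses four conditions.

1. *Filter Condition FC:* $(h(z),AL(z))\notin\mathcal F_k$.
2. *Switching Condition SC:* $-m_k^{AL}(\alpha)>\kappa_hh_k^{s_h}$.
3. *Armijo Condition AC:* $AL(z)\le AL_k+\eta\, m_k^{AL}(\alpha)$.
4. *Sufficient Decrease Condition SDC:* $h(z)\le(1-\gamma_h)h_k$ or $AL(z)\le AL_k-\gamma_{AL}h_k$.

A trial point satisfying FC is accepted in two cases. If SC and AC hold, the filter is unchanged and we speak of an *L-iteration*. If SC fails and SDC holds, the region $\{h\ge(1-\gamma_h)h_k,\ AL\ge AL_k-\gamma_{AL}h_k\}$ is added to the filter.

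Backtracking may be abandoned in favor of feasibility restoration. We use only the rule of [1, (32)–(33)]: *restoration is not entered at a trial step size that satisfies SC.*

*Remark:* The summary formula [1, (37)] for the minimum step size has no separate line for $a<0$, although [1, (33)] covers that case. Read literally, it imposes a constant floor on the step size when $a<0$. Under that reading, Theorem III.1 is unchanged for $\tau^\ell$ above the floor, and Theorem IV.1(a) is unchanged. Our other slow runs then end in a call to restoration if they reach the floor.

## III. Proof of the Lower Bounds

We first express step acceptance through two scalar ratios. We then find three regimes in which these ratios stay unfavorable. Throughout, iterates are close enough to $z^*$ that no trial point lies in $\mathcal F_0$.

### A. Step Acceptance

For a step with $d\ne0$ that satisfies CT, define

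$$Q=d^TWd+\delta\|Ad\|^2,\qquad \sigma=-\frac bQ,\qquad \pi=-\frac aQ,\qquad \omega=\frac{\eta}{1-\eta}\in(0,1).$$

Then

$$-m^{AL}(\alpha)=\alpha Q(\sigma+\alpha\pi). \tag{4}$$

For a Newton step, (2) gives $a=-p^Tc$ and $b=-Q+2p^Tc$, so

$$\pi=p^Tc/Q,\qquad \sigma=1-2\pi. \tag{5}$$

**Lemma III.1:** If $d\ne0$, CT holds, and $D=O(\|e\|)$, then AC at $\alpha\in(0,1]$ is equivalent to

$$2\sigma\ge\alpha\big(\omega+1-2\pi+O(\|e\|)\big), \tag{6}$$

where the remainder is uniform in $\alpha$.

*Proof:* Because $AL$ is affine in $y$,

$$AL(z)+m^{AL}(\alpha)=AL(x,y+\alpha p)+\alpha d^T\nabla_xAL(x,y+\alpha p).$$

Taylor's theorem in $x$ gives a point $\tilde x$ between $x$ and $x+\alpha d$ with

$$\begin{aligned}AL(z+\alpha D)-AL(z)-m^{AL}(\alpha)&=\tfrac12\alpha^2d^T\nabla_{xx}AL(\tilde x,y+\alpha p)\,d\\&=\tfrac12\alpha^2Q\,(1+O(\|e\|)).\end{aligned} \tag{7}$$

The second equality uses $Q\ge\kappa\|d\|^2$. By (4), AC reads $2(1-\eta)(\sigma+\alpha\pi)\ge\alpha(1+O(\|e\|))$. This is (6), since $1/(1-\eta)=1+\omega$. ■

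**Lemma III.2:** In the setting of Lemma III.1, let $\|e\|$ be small, let the filter be $\mathcal F_0$, and suppose that

$$0<\sigma\le\omega/8,\qquad |1-2\pi|\le\omega/4,\qquad \tau\sigma^2Q>\omega\kappa_hh^{s_h}. \tag{8}$$

Then the iteration is an L-iteration with $\tau\sigma/\omega\le\alpha\le4\sigma/\omega$.

*Proof:* The bracket in (6) lies in $[\omega/2,2\omega]$. Thus AC holds for $\alpha\le\sigma/\omega$ and fails for $\alpha>4\sigma/\omega$, so the first trial size satisfying AC lies in the stated interval. At this size and all larger ones, (4) and $\pi>0$ give $-m^{AL}(\alpha)\ge\tau\sigma^2Q/\omega$. Hence SC holds at all of them, which excludes both restoration and acceptance through SDC. ■

### B. Linear Convergence

For $\ell\ge0$, let $\nu_\ell=\omega\tau^\ell/(2-\tau^\ell)$. This is the solution of $2\nu=\tau^\ell(\omega+\nu)$. Define

$$Q_*(e)=e_x^T(W_*+\delta A_*^TA_*)e_x,\qquad \sigma_*(e)=1+\frac{2e_y^TA_*e_x}{Q_*(e)},$$

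and, for $\ell\ge1$, the disjoint open cones

$$\mathcal C_\ell=\{e:\ e_x^TW_*e_x>\kappa\|e_x\|^2,\ \ \nu_\ell<\sigma_*(e)<\nu_{\ell-1}\}.$$

**Theorem III.1:** Let $z^*$ be any regular minimizer and let $\delta\ge0$.

(a) The cone $\mathcal C_\ell$ fills a fraction at least $C_0\tau^\ell$ of the unit ball, where $C_0>0$ does not depend on $\ell$.

(b) For every compact set $U\subset\mathcal C_\ell$ of unit vectors, there is $\zeta>0$ with the following property. If $N\le\infty$, $e_0/\|e_0\|\in U$, and $\|e_0\|+\sum_{k<N}1/\rho_k\le\zeta$, then all iterations $k<N$ are L-iterations with $\alpha_k=\tau^\ell$. For all finite $k\le N$,

$$\tfrac12(1-\tau^\ell)^k\|e_0\|\le\|e_k\|\le2(1-\tau^\ell)^k\|e_0\|. \tag{9}$$

*Proof:* (a) Near a nonzero vector of $\ker A_*$, choose a closed ball of vectors $e_x$ on which $e_x^TW_*e_x>\kappa\|e_x\|^2$ and $A_*e_x\ne0$. Scale it so that $\|e_x\|\le1/4$ and $Q_*/\|A_*e_x\|\le1/4$ on it. For each such $e_x$, the vectors $e_y$ with $e\in\mathcal C_\ell$ form a slab whose faces lie within $1/8$ of the origin. Its width is

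$$(\nu_{\ell-1}-\nu_\ell)\,\frac{Q_*}{2\|A_*e_x\|}\asymp\tau^\ell.$$

Integration over $e_x$ proves the claim.

(b) Take a compact neighborhood $U'\subset\mathcal C_\ell$ of $U$ whose points have norms in $[\frac12,2]$. Let $e$ be a positive multiple of a point of $U'$, and let $\epsilon=\|e\|+1/\rho$ be small. The matrix in (2) is $K_*+O(\epsilon)$, and $F=K_*e+O(\|e\|^2)$. Therefore NST holds and

$$D=-e+O(\epsilon\|e\|),\qquad \sigma=\sigma_*(e)+O(\epsilon),\qquad 1-2\pi=\sigma_*(e)+O(\epsilon).$$

CT follows by compactness. Since $\sigma_*<1$ on $U'$, we have $A_*e_x\ne0$ there. Hence $\|c\|\asymp\|e\|$, and DPT holds.

By (6) and the definition of $\nu_\ell$, AC fails at $1,\tau,\dots,\tau^{\ell-1}$ and holds at $\tau^\ell$. At all these sizes, $-m^{AL}\asymp\|e\|^2$ while $h^{s_h}=o(\|e\|^2)$, so SC holds. We thus have an L-iteration with $\alpha=\tau^\ell$.

Put $\lambda=1-\tau^\ell$ and $\hat e_k=e_k/(\lambda^k\|e_0\|)$. While $\hat e_k\in U'$,

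$$\hat e_{k+1}-\hat e_k=O(\lambda^k\|e_0\|+1/\rho_k).$$

These increments sum to $O(\zeta)$. For small $\zeta$, induction keeps $\hat e_k$ in $U'$, which proves (9). ■

**Corollary III.1:** Suppose Newton steps are used whenever they pass the tests. Draw $z_0$ uniformly from the ball of radius $r$ about $z^*$. The mean number of iterations needed to reach $\|e_k\|\le\|e_0\|/4$ tends to infinity as $r\to0$.

*Proof:* Fix $J$. For each $\ell\le J$, choose a compact set of directions that carries half the measure of $\mathcal C_\ell$. For small $r$, (9) shows that each corresponding start needs at least $(1-\tau)\tau^{-\ell}\log2$ iterations. By part (a), the mean is at least $\frac12JC_0(1-\tau)\log2$. Since $J$ is arbitrary, the result follows. ■

*Remark:* Take $f=\frac12(x_1^2+x_2^2)$, $c=x_1$, $\delta=0$, $\kappa<1$, $\eta=10^{-4}$, and $\tau=\frac12$. One Newton step solves this problem. Yet from $z_0=t(1,1,-1+10^{-7})$, with $t>0$ small, the line search along Newton steps selects $\alpha_k=1/512$ forever. A second-order correction cannot help, because the rejected full step is exactly feasible.

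### C. Iteration Counts

We next let the multiplier error dominate the primal error. This requires estimates relative to $\|d\|$. Since $A$ does not depend on $y$, any small vector $D=(d,p)$ satisfies

$$\big(K(z+\alpha D)-K(z)\big)D=O(\alpha\|D\|\|d\|),\qquad \alpha\in[0,1]. \tag{10}$$

**Lemma III.3:** Let $z$ be near $z^*$, and let its Newton step satisfy CT with $d\ne0$ and $|\pi|\le1$. For $\alpha\le\frac12$, the Newton quantities at $z_+=z+\alpha D$ satisfy

$$D_+=(1-\alpha)D+O(\alpha\|e\|\|d\|),\quad c_+=(1-\alpha)c+O(\alpha^2\|d\|^2),\quad \sigma_+=\sigma+O(\alpha\|e\|).$$

*Proof:* Integrating (10) gives $F_+=(1-\alpha)F+O(\alpha^2\|e\|\|d\|)$. Consequently,

$$K_+\big(D_+-(1-\alpha)D\big)=-F_++(1-\alpha)F-(1-\alpha)(K_+-K)D=O(\alpha\|e\|\|d\|).$$

This proves the first estimate, and the second is Taylor's theorem. Together with $c=-Ad$, they show that $Q_+-(1-\alpha)^2Q$ and $p_+^Tc_+-(1-\alpha)^2p^Tc$ are $O(\alpha\|e\|\|d\|^2)$. The third estimate follows from (5) and CT. ■

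We allow any rule that uses the Schur system up to a maximum weight $\bar\rho$ and otherwise reverts to the Newton step.

**Theorem III.2:** Let $z^*$ be any regular minimizer, let $\delta\ge0$, and suppose that $\rho_k\in(0,\bar\rho]\cup\{\infty\}$.

(a) There is $C_1>0$ such that, for every small $r>0$ and *every* $N$, some start with $\|e_0\|\le2r$ gives $\|\nabla_xL(z_k)\|\ge C_1r$ for all $k\le N$. This part holds for every $s_h>\frac12$.

(b) For every small $\epsilon>0$, some start with $\|e_0\|=O(\sqrt\epsilon)$ gives $\|d_k\|\ge\epsilon$ and $\|\nabla_xL(z_k)\|\ge\epsilon$ for all $k\le(3\epsilon)^{-1/2}$.

These points are reached by L-iterations only.

*Proof:* We first construct the start. Fix unit vectors $q\in\ker A_*$ and $v\in\mathbb R^m$, and let $\lambda=q^TW_*q>\kappa$. Let $r$ be small, $0<t\le r^2$, and $y_0=y^*+rv$. The implicit function theorem gives points $x(\xi)$, continuous in $\xi\in[0,\lambda]$, with

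$$c(x(\xi))=-\xi(t^2/r)v,\qquad x(\xi)=x^*+tq+O(t^2/r).$$

Applying (10) on the segment from $z^*$ to $z$ shows that any Newton step satisfies

$$D+e=K^{-1}(Ke-F)=O(\|e\|\|e_x\|). \tag{11}$$

At $(x(\xi),y_0)$ we therefore have $d=-tq+O(rt)$ and $p=-rv+O(rt)$. It follows that

$$Q=t^2(\lambda+O(r)),\qquad p^Tc=\xi t^2(1+O(t)).$$

By (5), $\sigma$ moves continuously from $1$ to $-1+O(r)$ as $\xi$ moves from $0$ to $\lambda$. We can thus prescribe any $\sigma_0\in(0,1)$.

Suppose that the first $k$ iterations use Newton steps, satisfy (8), and have $\sum_{i<k}\alpha_i\le\frac12$. By Lemma III.3 and induction, $\|d_i\|$ and $\|D_i\|$ do not increase, and $\|e_i\|=O(r)$. Let $\Lambda_k=\prod_{i<k}(1-\alpha_i)\in[\frac12,1]$. Summing the errors in that lemma gives, for the Newton step at $z_k$,

$$d_k=-\Lambda_ktq+O(rt),\qquad p_k=-\Lambda_krv+O(rt),\qquad c_k=O(t^2/r). \tag{12}$$

In particular, CT holds and $\|d_k\|\ge t/3$. Also, $\|\nabla_xL(z_k)\|=\|W_kd_k+A_k^Tp_k\|\ge C_1r$.

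No step $\tilde D$ with $\rho\le\bar\rho$ passes DPT at $z_k$. Such a step would satisfy $\|\tilde p\|\le\bar\rho\|c_k\|$ and, by (2), $\tilde D=D_k+O(\|c_k\|)$. This would give $p_k=O(r^3)$, contrary to (12). The Newton step is therefore used.

Lemmas III.2 and III.3 give $\sigma_{i+1}=\sigma_i(1+O(r))$ for $i<k$. Hence $\sigma_0/B\le\sigma_k\le B\sigma_0$ if $k\le N$, where $B=\exp(CrN)$ for a constant $C$. By (12), there is a constant $C'$ such that (8) and $\sum\alpha_i\le\frac12$ persist for $N$ iterations whenever

$$NB\sigma_0\le\omega/8,\qquad (\sigma_0/B)^2t^2\ge C'(t^2/r)^{2s_h}. \tag{13}$$

For (a), fix $r$ and $N$, and choose $\sigma_0$ to satisfy the first inequality. The second holds for small $t$ because $4s_h>2$.

For (b), take $r=\sqrt{3\epsilon}$, $t=r^2$, $N=\lfloor1/r\rfloor$, and $\sigma_0=\omega r\exp(-C)/8$. The first inequality holds. The second compares a multiple of $r^6$ with a multiple of $r^{6s_h}$, so it holds for small $r$. ■

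The exponent $\frac12$ in part (a) is exact. The following proof adapts an idea of [5], [7]: SC should hold near the solution only for nearly tangential steps.

**Proposition III.1:** Suppose instead that $0<s_h\le\frac12$ and that the directions are Newton steps. Then all unit steps are accepted from every start near $z^*$, and error $\epsilon$ is reached in $O(\log\log(1/\epsilon))$ iterations.

*Proof:* Consider the sequence of full Newton steps. By (11) and Taylor's theorem, for all $j>k$,

$$\|e_j\|=O(\|e_k\|\|d_k\|),\qquad \|c_j\|=O(\|d_k\|^2),\qquad AL_j-f(x^*)=o(\|d_k\|^2).$$

Here $o(\cdot)$ is uniform as $e_0\to0$. Fix a large constant $\Lambda$.

Suppose $\|c_k\|\ge\Lambda\|d_k\|^2$. Then

$$-m_k^{AL}(1)=Q_k-p_k^Tc_k\le\big(O(1/\Lambda)+\|p_k\|\big)\|c_k\|\le\kappa_hh_k^{s_h},$$

so SC fails. If $c_k\ne0$, then $h_j<(1-\gamma_h)h_k$ for all $j>k$. If $c_k=0$, then $z_{k+1}=z^*$, SDC holds, and the run ends.

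Suppose $\|c_k\|<\Lambda\|d_k\|^2$. Then $d_k$ is nearly tangential, CT holds, and $\pi_k=o(1)$. Since $\omega<1$, (6) gives AC at $\alpha=1$. By (7), $AL_{k+1}-AL_k=-(\frac12+o(1))Q_k$. Because $h_k=o(Q_k)$, we obtain $AL_j<AL_k-\gamma_{AL}h_k$ for all $j>k$.

In both cases the unit step passes the applicable decrease test, and all later iterates avoid any region added at iteration $k$. Thus FC always holds. ■

### D. Persistent Dual Regularization

We now keep $\rho$ constant, as in the experiments of [1]. Assume $W_*\succ\kappa I$, and let

$$M=A_*W_*^{-1}A_*^T,\qquad \mu=1/\lambda_{\min}(M).$$

Regularized steps reduce $\nabla_xL$ faster than they reduce $c$. When $\delta=\mu$, this draws the iterates toward directions with $\sigma=0$.

**Theorem III.3:** Let $z^*$ be a regular minimizer with $W_*\succ\kappa I$. Let $\delta=\mu$ and $\rho_k\equiv\rho$, where

$$\mu\max\Big\{1,\ \frac1{s_h-1},\ \frac{1-\beta}{\beta}\Big\}<\rho<\infty. \tag{14}$$

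Every neighborhood of $z^*$ contains a nonempty open set of starts from which all steps pass NST, CT, and DPT, and all iterations are L-iterations. There are $\gamma_1,\gamma_2>0$ such that each of these runs satisfies, for large $k$,

$$\alpha_k\asymp1/k,\qquad k^{-\gamma_1}\le\|e_k\|\le k^{-\gamma_2}.$$

If $m=1$, then $\|e_k\|\asymp k^{-\rho/\mu}$, with constants depending on the start.

*Proof:* Use $u=\nabla_xL$ and $c$ as local coordinates. Put $G=A_*W_*^{-1}$ and $\Theta=\rho M(I+\rho M)^{-1}$. NST and CT hold near $z^*$ because $W\succ\kappa I$. Solving (2) gives

$$\begin{aligned}p&=M^{-1}\Theta(c-Gu)+O(\|e\|^2),\\ Ad&=-\Theta c-(I-\Theta)Gu+O(\|e\|^2),\end{aligned} \tag{15}$$

with $d=-W^{-1}(u+A^Tp)$.

Let $E$ be the eigenspace of $M$ for the eigenvalue $1/\mu$, and write $c=c'+c''$ with $c'\in E$ and $c''\in E^\perp$. On $E$, the matrix $\Theta$ acts as $\theta=\rho/(\rho+\mu)$. On $E^\perp$, its eigenvalues lie in $[\theta+g,1)$ for some $g>0$. Substituting (15) into (3) yields

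$$\begin{aligned}-b={}&c''^T(\mu I-M^{-1})\Theta c''+\mu(1+\theta)\,c'^TGu\\&+O(\|c''\|\|u\|+\|u\|^2+\|e\|^3).\end{aligned} \tag{16}$$

The first term is a positive definite form on $E^\perp$.

We now define a region that will contain the run. Let

$$R=\|c'\|,\quad \phi=\|u\|/R,\quad \chi=\|c''\|/R,\quad \psi=\phi+\chi^2,\quad s=\min\{1,s_h-1\}.$$

Fix a unit vector $v\in E$. Choose an angle $\vartheta>0$ so small that $c'^TGu\asymp R\|u\|$ whenever $c'$ and $u$ lie within angle $\vartheta$ of $v$ and $G^Tv$, respectively. For small $\epsilon>0$, let $\Omega$ consist of the points that satisfy these angle conditions and

$$\psi\le\epsilon,\qquad 0<R^s\le\epsilon\phi.$$

In $\Omega$ we have $R\le\epsilon\phi$ and $\|e\|\asymp R$. The constants in the one-step estimates below do not depend on $\epsilon$.

*Step size.* In $\Omega$, the remainder in (16) is $O(\sqrt\epsilon\,\phi R^2)$, so $-b\asymp\psi R^2$. By (15),

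$$p=\mu\theta c'+O(\sqrt\epsilon R),\qquad Ad=-\theta c'+O(\sqrt\epsilon R).$$

Each of $d^TWd$, $\delta\|Ad\|^2$, and $-a$ therefore equals $\mu\theta^2R^2(1+O(\sqrt\epsilon))$. Thus $\pi=\frac12+O(\sqrt\epsilon)$ and $\sigma\asymp\psi$. DPT holds because $\|p\|/\rho=(1-\theta+O(\sqrt\epsilon))R$ and (14) gives $1-\theta<\beta$. Finally,

$$\sigma^2Q\asymp\psi^2R^2\ge\epsilon^{-2}R^{2+2s}\ge\epsilon^{-2}R^{2s_h}.$$

Hence (8) holds, and Lemma III.2 gives an L-iteration with $\alpha\asymp\psi$.

*One iteration.* Taylor's theorem, (2), and (15) give $u_+=(1-\alpha)u+O(\alpha^2R^2)$ and $c_+=(I-\alpha\Theta)c+O(\alpha\phi R)$. Since $R^2\le\|u\|$ and $\phi=O(\alpha)$,

$$u_+=\exp(-\alpha)u+O(\alpha^2\|u\|),\qquad c'_+=\exp(-\theta\alpha)c'+O(\alpha^2R). \tag{17}$$

These estimates imply

$$\phi_+=\phi\big(1-(1-\theta)\alpha+O(\alpha^2)\big),$$

$$(1-\alpha)\chi-O(\alpha\phi)\le\chi_+\le(1-g\alpha)\chi+O(\alpha\phi).$$

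When the bounds on $\chi_+$ are squared, the error terms become $O(\sqrt\epsilon\,\alpha\phi)$. They are dominated by the decrease in $\phi$, so

$$\psi-\psi_+\asymp\alpha\psi\asymp\psi^2. \tag{18}$$

*Invariance.* Start with both angles below $\vartheta/2$, $\psi_0<\epsilon$, and $0<R_0^s<\epsilon\phi_0/2$. These conditions define an open set that meets every neighborhood of $z^*$. Suppose $z_0,\dots,z_{k-1}\in\Omega$, and let $S_k=\sum_{i<k}\alpha_i$. By (18), $\psi_k<\epsilon$ and $\sum_{i<k}\alpha_i^2=O(\epsilon)$. Then (17) gives

$$\exp(S_k)u_k=u_0+O(\epsilon\|u_0\|),\qquad \exp(\theta S_k)c'_k=c'_0+O(\epsilon R_0). \tag{19}$$

The angle conditions therefore persist. Since (14) implies $s\theta>1-\theta$, we also have

$$R_k^s/\phi_k\le2\exp\big((1-\theta-s\theta)S_k\big)R_0^s/\phi_0<\epsilon.$$

Thus $z_k\in\Omega$ for all $k$.

*Rates.* By (18), $1/\psi_{k+1}-1/\psi_k\asymp1$. Hence $\alpha_k\asymp1/k$ and $S_k\asymp\log k$ for large $k$. By (19), $\|e_k\|\asymp\exp(-\theta S_k)$, which gives the polynomial bounds. If $m=1$, then $\psi_k=\phi_k\asymp\exp(-(1-\theta)S_k)$. Therefore $\|e_k\|\asymp k^{-\theta/(1-\theta)}=k^{-\rho/\mu}$. ■

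*Remark:* For the QP of Section III-B, take $\delta=1$, $\rho=2$, $\beta=\frac12$, and $s_h=2$. Unit steps would give errors of order $3^{-k}$. The line search gives errors of order $k^{-2}$ from an open set.

## IV. Adaptive Penalty Parameters

The sets of Section III depend on $\delta$, so changing the penalty can move an iterate out of them. We now give a problem on which full Newton steps lead back to unfavorable directions.

### A. Problem Description

With $x=(v,w)\in\mathbb R^2$, consider

$$\min\ \tfrac12(1+v)w^2\quad\text{s.t.}\quad v-\tfrac12v^2=0. \tag{20}$$

For $\kappa<1$, the point $z^*=0$ is a regular minimizer. Let $g=c/(1-v)=v+v^2/(2(1-v))$. Solving (2) with $\rho=\infty$ gives the full-step point

$$v^N=-\frac{v^2}{2(1-v)},\qquad w^N=\frac{gw}{1+v},\qquad y^N=\frac{\frac12w^2-ww^N-gy}{1-v}. \tag{21}$$

We track the ratios $\xi=v/w$ and $r=-yv/w^2$. Let $j_k$ be the number of unit steps taken before iteration $k$.

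**Lemma IV.1:** There is $\bar v>0$ with the following property. If $0<|v_0|\le\bar v$ and $w_0\ne0$, then every sequence of Newton steps with sizes in $(0,\tau]\cup\{1\}$ satisfies

$$0<2^{j_k}|v_k|\le|v_0|,\qquad 2^{j_k}|\xi_k|=|\xi_0|(1+O(|v_0|)),$$

$$2^{j_k}(\tfrac12-r_k)=\tfrac12-r_0+O\big(|v_0|(1+|r_0|)\big).$$

The constants depend only on $\tau$.

*Proof:* By (21), $y^N/w^2=\frac12+r+O(|v|(1+|r|))$. A unit step therefore gives

$$\xi_+=-\tfrac12\xi(1+O(|v|)),\qquad r_+=\tfrac14+\tfrac12r+O(|v|(1+|r|)).$$

A step with $\alpha\le\tau$ multiplies each of $v$ and $w$ by $(1-\alpha)(1+O(\alpha|v|))$, so

$$\xi_+=\xi(1+O(\alpha|v|)),\qquad r_+=r+O(\alpha|v|(1+|r|)).$$

Put $V_k=2^{j_k}|v_k|$. Since $|v^N|\le|v|/4$, both cases give $V_{k+1}\le(1-\alpha_k/2)V_k$. Hence $\sum_k\alpha_kV_k\le2|v_0|$.

In iteration $k$, the quantity $\log(2^{j_k}|\xi_k|)$ changes by $O(\alpha_kV_k)$. The quantity $t_k=2^{j_k}(\frac12-r_k)$ changes by $O(\alpha_kV_k(1+|t_k|))$. Summation and the discrete Gronwall inequality complete the proof. ■

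### B. Results

Iteration $k$ may now use any penalty $\delta_k\ge0$. The choice may depend on full knowledge of the problem, and stored filter entries may be revised arbitrarily when the penalty changes.

**Theorem IV.1:** Apply the method to (20) with Newton directions and $\kappa<1$.

(a) For each start with $0<|v_0|\le\bar v$ and $w_0\ne0$, there is a constant $C$, independent of the penalty sequence, such that the following holds until restoration is first called. A unit step at iteration $k$ requires $1+\delta_k\ge4^{j_k}/C$. Moreover, for $k\ge1$,

$$\log\frac1{\|x_k-x^*\|}\le Ck\sqrt{1+\max_{i<k}\delta_i}. \tag{22}$$

(b) Suppose $r_0\in(\frac18,\frac38)$ and $|v_0|,|\xi_0|$ are positive and sufficiently small. Then, for every penalty sequence, all steps pass the three tests and all iterations are L-iterations. Thus (22) holds for all $k\ge1$ on an open set of starts that meets every neighborhood of $z^*$.

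*Proof:* By Lemma IV.1, $r_k$ is bounded in terms of the start. The components of $d$ are $-v(1+O(|v|))$ and $-w(1+O(|v|))$. Along the step, we have $|\tilde v|\le|v|$, $|\tilde w|\le|w|$, and $\tilde y=O(w^2/|v|)$, and

$$\nabla_{xx}AL(\tilde x,\tilde y)=\begin{bmatrix}-\tilde y+\delta\big((1-\tilde v)^2-c(\tilde x)\big)&\tilde w\\ \tilde w&1+\tilde v\end{bmatrix}.$$

Both $Q$ and the quadratic form in (7) thus equal $(w^2+\delta v^2)(1+O(|v|))$. Also, $pc=w^2(r+O(|v|))$. Uniformly in $\delta$, we obtain

$$\pi=\frac{r+O(|v|)}{1+\delta\xi^2},\qquad \text{AC}\iff2\sigma\ge\alpha\big(\omega+\sigma+O(|v|)\big). \tag{23}$$

(a) As $j_k\to\infty$, Lemma IV.1 gives $r_k\to\frac12$, $v_k\to0$, and $\xi_k\to0$, uniformly over penalty sequences. For large $j_k$, we thus have $\pi\le\frac23$ and

$$-m^{AL}(1)=Q(1-\pi)\ge\frac{v^2}{4\xi^2}>\kappa_hh^{s_h}.$$

A unit step must therefore satisfy AC, which requires $\sigma\ge\omega-o(1)$. On the other hand, (5) and (23) give $\sigma\le\delta\xi^2+o(1)$. Hence $\delta_k\ge\omega/(2\xi_k^2)\asymp4^{j_k}$. Enlarging $C$ covers the finitely many smaller values of $j_k$.

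By (21), a unit step at most doubles $\log(1/|v|)$ and adds a constant. A shorter step adds at most a constant. Therefore $\log(1/|v_k|)=O(k2^{j_k})$. Applying the first claim to the most recent unit step gives (22).

(b) Lemma IV.1 gives $2^{j_k}(\frac12-r_k)\in(\frac1{16},\frac7{16})$. By (5) and (23), $\pi_k>0$ and $2^{-j_k}/10\le\sigma_k<1$ for every $\delta_k$. AC then holds for all $\alpha\le\sigma_k/2$, so the first trial size satisfying AC is at least $\tau\sigma_k/2$. At this size and all larger ones,

$$-m_k^{AL}(\alpha)\ge\tfrac12\tau\sigma_k^2Q_k\ge C_2\,v_k^2/\xi_0^2$$

for a constant $C_2>0$. Hence SC holds if $|\xi_0|$ is small. FC holds because $|v|$ remains small, and NST and DPT are immediate. CT follows from $d^TWd=w^2(1+O(|v|))$ and $\|d\|^2=w^2(1+O(|v|+\xi^2))$.

Finally, fixing $r_0$ and $\xi_0$ and letting $w_0\to0$ gives $z_0\to z^*$. ■

*Remark:* By (22), bounded penalties give at best R-linear convergence. The growth rate $4^{j_k}$ is exact on the set in (b). Indeed, if $\delta_k=C4^k$ with $C$ large, then (23) makes $\pi_k$ small and every unit step is accepted.

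## V. Conclusion and Future Work

For the method as specified in Section II, the global theorem of [1] cannot be supplemented by a superlinear rate or a local iteration bound at any regular minimizer. Persistent regularization can make convergence sublinear, and bounded penalty adaptation does not restore superlinear convergence in general.

These are worst-case results. The cones of Theorem III.1 are thin when $\eta$ is small, and Theorem III.3 uses one value of the penalty, so the results do not conflict with the timings reported in [1].

The proofs also locate the cause. The model (3) keeps the second-order term $\alpha^2p^TAd$ but omits $\frac12\alpha^2Q$, and the two nearly cancel on the slow runs. This suggests two remedies. One is to weaken the role of AC, as in Proposition III.1. The other is to use the linear model $b\alpha$, since a full Newton step on a QP changes $AL$ by exactly $b/2$. Whether either remedy gives both global and fast local convergence under dual regularization is left for future work.
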